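# Doubly Optimal Policy Evaluation over Long Horizons: The Second Optimization Gains Only a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of unbiased policy evaluation can be reduced through the behavior policy that collects an episode and through the baseline that processes it. The doubly optimal estimator optimizes both, and its advantage over optimizing only one is known to accumulate along the episode. We determine how fast. If rewards lie in $[0,1]$ and the target policy mixes in $\tau$ steps, either optimization alone comes within $O(\tau^2\log(2+T/\tau))$ of the doubly optimal variance at horizon $T$, although that variance can be of order $\tau T$. This bound is tight and independent of the numbers of states and actions. For irreducible stationary problems we find the exact coefficients of $\log T$. In every finite stationary problem, the advantage over the on-policy doubly robust estimator is either bounded or of order $\log T$, $T$ or $T^2$, and polynomial growth requires an irreversible decision.

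## 1 Introduction

Evaluating a policy online is costly, and the number of episodes needed for a given mean squared error is proportional to the variance of the estimator. The doubly robust estimator (DR; Jiang and Li, 2016) lowers this variance with a baseline. The offline data informed estimator (ODI; Liu and Zhang, 2024) lowers it with a designed behavior policy. Liu, Chen and Zhang (2025) optimize the two together. They prove that the resulting doubly optimal estimator (DOpt) dominates both, and that the variance saved at later steps is passed back to earlier ones. From this they conclude that its superiority grows with the horizon.

The variance itself also grows with the horizon, so this leaves a question open. *Once one component has been optimized, how much is the second optimization worth over a long horizon?* If the savings multiplied across steps, it would be indispensable. We show that on mixing problems the two optimizations are nearly perfect substitutes. Our contributions are the following.

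1. We prove a **finite-horizon bound** of order $\tau^2\log(2+T/\tau)$ on the advantage of DOpt over both DR and ODI, and we show that it is tight.
2. We compute the **exact logarithmic term** in irreducible problems. We also show that a tailored behavior policy cancels the first-order cost of a baseline whose error grows linearly, but not that of a baseline whose error is bounded.
3. Without any mixing assumption, we **classify the growth** of the advantage over DR in all finite stationary problems. In the limiting variance ratio, each transient state contributes one bounded factor and recurrent states contribute nothing.

## 2 Related Work

Hanna et al. (2017) search for a low-variance behavior policy by gradient descent, and Chen et al. (2026) make this search robust to transition errors. Closed-form designs are given by Mukherjee et al. (2022) for trees, by Liu and Zhang (2024) without a baseline, and by Liu, Chen and Zhang (2025) with one. The closest results to ours are Theorems 5 and 6 of the last paper. They relate the advantage of DOpt to a nonnegative one-step term plus a nonnegative future term. *These results establish the sign of the advantage. We determine its order and its leading constant.*

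For a fixed change of measure, importance sampling variance typically grows exponentially with the horizon (Glynn, 1994; Y. Liu et al., 2020; Kallus and Uehara, 2020). Andradóttir et al. (1995) give conditions on the change of measure that keep the log likelihood ratio tight. *Here the change of measure is optimized for each horizon, and the issue is how much it can gain.*

A simulator that can change all transition probabilities attains zero variance by tilting them in proportion to the value function (Awad et al., 2013). Martingale control variates built from the value function do the same (Henderson and Glynn, 2002). We borrow this tilt and the Poisson equation method. *In policy evaluation only the actions can be tilted, so transition noise remains and the two techniques can differ.* Our Lemma 2 extends the total variance argument used in reinforcement learning (Azar et al., 2013) from squares to convex functions. We also use the classical arguments behind Khasminskii's lemma and Garsia's energy inequality.

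## 3 Background

Consider a Markov decision process (MDP) with finitely many states and actions, horizon $T$, transitions $p_t$, rewards $r_t(s,a)$ and target policy $\pi_t$. The initial state $s_0$ is fixed. Actions that $\pi$ never takes are discarded. The symbol $\mathbb E$ always refers to trajectories of $\pi$.

For a state function $F$, let $p_tF(s,a)=\sum_{s'}p_t(s'|s,a)F(s')$ and $\operatorname{sp}(F)=\max F-\min F$. For a state-action function $f$, let $\bar f(s)$ and $\mathbb V(f)(s)$ be its mean and variance under $a\sim\pi_t(\cdot|s)$. For $f\ge0$, let $\operatorname{Ent}(f)=\overline{f\log f}-\bar f\log\bar f$. If $0\le f\le M$ and $\bar f>0$, then

$$
\frac{\mathbb V(f)}{2M}\le\operatorname{Ent}(f)\le\frac{\mathbb V(f)}{\bar f},\qquad \mathbb V(\sqrt f)\le\frac{\mathbb V(f)}{\bar f}.\tag{1}
$$

These follow from Taylor's theorem, from $\log x\le x-1$, and from $|\sqrt f-\sqrt{\bar f}|\le|f-\bar f|/\sqrt{\bar f}$.

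Let $v_t,q_t$ be the value functions of $\pi$, with $v_T=0$. The transition noise is

$$\nu_t(s,a)=\operatorname{Var}\big(v_{t+1}(S_{t+1})\mid S_t=s,A_t=a\big).$$

Let $\mu$ be a behavior policy that covers $\pi$. Put $\rho_t=\pi_t/\mu_t$ and $\rho_{0:t}=\rho_0\cdots\rho_t$, with $\rho_{0:-1}=1$. Given a baseline $b$, the estimator is

$$
G_T=0,\qquad G_t=\rho_t\big(r_t+G_{t+1}-b_t(S_t,A_t)\big)+\bar b_t(S_t).
$$

It is unbiased when actions are drawn from $\mu$. Write $\varepsilon_t=q_t-b_t$ for the baseline error. The variance of $G_t$ given $S_t$ satisfies $V_T=0$ and

$$
V_t=\overline{\rho_t(\varepsilon_t^2+\nu_t+p_tV_{t+1})}-\bar\varepsilon_t^{\,2}\tag{2}
$$

(Jiang and Li, 2016, Theorem 1; Liu, Chen and Zhang, 2025, Lemma 5). By Cauchy–Schwarz and backward induction, its infimum over covering policies satisfies $W^b_T=0$ and

$$
W_t^b=\Big(\overline{\sqrt{u_t}}\Big)^2-\bar\varepsilon_t^{\,2},\qquad u_t=\varepsilon_t^2+\nu_t+p_tW^b_{t+1}.\tag{3}
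$$

Liu, Chen and Zhang (2025, Theorems 1–2) show that the tailored policy $\mu_t\propto\pi_t\sqrt{u_t}$ attains this value, and that $W^b\ge W^q$ for every $b$. We write $W=W^q$. With $\mu=\pi$ and $b=q$, the variance is

$$
Y_t=\bar y_t,\qquad y_t=\nu_t+p_tY_{t+1},\qquad Y_T=0 .
$$

As in their comparison, every method is given its exact ingredients:

$$
V_{\rm DR}=Y_0(s_0),\qquad V_{\rm ODI}=W_0^{b=0}(s_0),\qquad V_{\rm DOpt}=W_0(s_0).
$$

On-policy Monte Carlo has $\mu=\pi$ and $b=0$, and its variance is denoted $V_{\rm MC}$.

## 4 Variance Comparison at Finite Horizons

Recursion (3) is nonlinear. We first control it by a quantity that depends on the target policy alone,

$$
\mathcal E_t(s)=\mathbb E\Big[\sum_{j\ge t}\operatorname{Ent}(y_j)(S_j)\,\Big|\,S_t=s\Big].
$$

This measures how strongly the actions influence the noise that is still to come.

**Lemma 1 (Entropy bound).** *We have $W_t\ge Y_t-\mathcal E_t$. Wherever $Y_t>0$, we also have $W_t\ge Y_t\exp(-\mathcal E_t/Y_t)$.*

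Appendix A.1 gives the proof. The next lemma limits how much entropy can accumulate. We will apply it both to the noise and to the rewards.

**Lemma 2 (Convexity budget).** *Given costs $f_t\ge0$, let $F_T=0$, $Q_t=f_t+p_tF_{t+1}$ and $F_t=\bar Q_t$. Suppose $B>0$ and $f_t(s,a)+\operatorname{sp}(F_{t+1})\le B$ for all $t,s,a$. Let $\Phi$ be convex and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Then, along a trajectory started at any $S_t=s$,*

$$
\mathbb E\sum_{j\ge t}\big[\Phi(Q_j)-\Phi(F_j)\big]+\mathbb E\sum_{j\ge t}\big[\Phi(F_{j+1})-\Phi(p_jF_{j+1})\big]\le\int_0^{F_t(s)}\!\big[\Phi'(x+B)-\Phi'(x)\big]dx .
$$

*Both expectations are nonnegative. In particular,*

$$
\mathbb E\sum_{j\ge t}\operatorname{Ent}(Q_j)\le B\big[1+\log(1+F_t(s)/B)\big].\tag{4}
$$

Appendix A.2 gives the proof. Together, the lemmas bound the value of behavior policy design in any MDP.

**Theorem 1.** *If $D>0$ and $\nu_t(s,a)+\operatorname{sp}(Y_{t+1})\le D$ for all $t,s,a$, then*

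$$
V_{\rm DR}-V_{\rm DOpt}\le D\big[1+\log(1+V_{\rm DR}/D)\big].
$$

*Proof.* Apply (4) with $f=\nu$ to bound $\mathcal E_0$, and use Lemma 1. ∎

Thus DOpt can save a fixed fraction of episodes over DR only if a single transition, or a single change of state, can account for a fixed fraction of the total variance. Mixing rules this out.

We say that $\pi$ *mixes in $\tau$ steps* if, for all $t\le T-\tau$ and all $s,s'$, the laws of $S_{t+\tau}$ given $S_t=s$ and given $S_t=s'$ are within total variation distance $1/2$. Nothing is assumed about other policies.

**Theorem 2.** *Suppose rewards lie in $[0,1]$ and $\pi$ mixes in $\tau$ steps. Put $L=1+\log(1+T/\tau)$. For a universal constant $C$,*

$$
0\le V_{\rm DR}-V_{\rm DOpt}\le6\tau^2L,\qquad 0\le V_{\rm ODI}-V_{\rm DOpt}\le C\tau^2L .
$$

Appendix A.3 gives the proof, and Section 7 shows that both bounds are tight. Transitions, rewards and policy may all vary with time.

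The second bound says that a behavior policy can do the work of a baseline. We prove it with the explicit policy $\mu_t\propto\pi_t(q_t+150\tau)$. Early in a long episode, action values typically differ by a small fraction of their size. A slight tilt then makes $\rho_tq_t$ nearly independent of the action, which is the effect that a perfect baseline has.

## 5 Exact Variance Comparison over Long Horizons

In this section and the next, $p,r,\pi$ are stationary, rewards have any sign, and **subscripts on value and variance functions count the remaining steps** $n=T-t$. Let $P$ be the state transition matrix under $\pi$.

Assume for now that $P$ is irreducible, possibly periodic, with stationary law $d$. Write $\|f\|^2=\sum_{s,a}d(s)\pi(a|s)f(s,a)^2$. Two Poisson equations supply the constants we need.

1. **Reward.** Let $\eta=d(\bar r)$ be the average reward, and solve $h-Ph=\bar r-\eta$. The reward advantage is $\alpha=r+ph-\overline{r+ph}$.
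2. **Noise.** Let $\nu(s,a)=\operatorname{Var}(h(S')\mid s,a)$, let $g=d(\bar\nu)$ be the average noise, and solve $w-Pw=\bar\nu-g$. The noise advantage is $U=\nu+pw-\overline{\nu+pw}$.

We say that a baseline has *profile* $(c,\psi)$ if

$$
\bar\varepsilon_n=cn+O(1),\qquad \varepsilon_n-\bar\varepsilon_n=\psi+O(1/n).
$$

The zero baseline has profile $(\eta,\alpha)$. Under the target policy, a baseline with profile $(c,\psi)$ gives variance $(g+\|\psi\|^2)T+O(\log T)$. In particular, $V_{\rm MC}\sim(g+\|\alpha\|^2)T$ whenever this rate is positive.

**Theorem 3.** *Let $P$ be irreducible and $g>0$. Then $V_{\rm DR}=gT+O(1)$, and the following hold from every initial state.*

*(i) The advantage over DR is*

$$
V_{\rm DR}-V_{\rm DOpt}=\frac{\|U\|^2}{4g}\log T+O(1).
$$

*(ii) If $b$ has profile $(c,\psi)$ with $c\ne0$, then*

$$
W^b_T-V_{\rm DOpt}=g\,\Big\|\frac{\psi}{c}-\frac{U}{2g}\Big\|^2\log T+O(1).
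$$

*When $\eta\neq0$, this applies to $V_{\rm ODI}$ with $(c,\psi)=(\eta,\alpha)$.*

*(iii) If $b$ has profile $(0,\psi)$, then $W_T^b=(g+\|\psi\|^2)T+O(\log T)$.*

Appendix A.4 gives the proof. The three parts have the following meaning.

1. With $n$ steps left, DOpt tilts the target policy by the factor $1+U/(2gn)+o(1/n)$. The saving is of order $1/n$, and these savings add up as a harmonic series.
2. When $c\neq0$, the tailored policy tilts by $1+\psi/(cn)+o(1/n)$. This removes the whole linear cost $\|\psi\|^2T$ of the inaccurate baseline. The remaining loss is determined by the squared distance between the two tilts.
3. When the baseline error is bounded, no behavior policy reduces that linear cost. Subtracting $cn$ from such a baseline, for any $c\ne0$, makes it far less accurate but makes its tailored estimator first-order optimal. Likewise, centering the rewards so that $\eta=0$ destroys the entire first-order benefit of ODI.

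## 6 Variance Comparison without Mixing

Now let $P$ be arbitrary, and discard states unreachable from $s_0$. Each recurrent class $K$ has its own $g_K$ and $U_K$. Put $\kappa_K=\|U_K\|^2/(4g_K)$, with $\kappa_K=0$ if $g_K=0$.

Let $\eta(s)$ be the long-run average reward from $s$, and let $\xi(s,a)=\operatorname{Var}(\eta(S')\mid s,a)$, which vanishes at recurrent states. With $K$ denoting the class eventually entered, define

$$
y^{(2)}(s,a)=\mathbb E\Big[\sum_{t\ge0}\xi(S_t,A_t)\,\Big|\,s,a\Big],\qquad y^{(1)}(s,a)=\mathbb E[g_K\mid s,a].
$$

Call a state $s$ *decisive of order 2* if $y^{(2)}(s,\cdot)$ is not constant. Call it *decisive of order 1* if $y^{(2)}(s,\cdot)=0$ and $y^{(1)}(s,\cdot)$ is not constant. Only transient states can be decisive.

**Theorem 4.** *In every finite stationary MDP,*

$$
V_{\rm DR}-V_{\rm DOpt}=
\begin{cases}
\Theta(T^2)&\text{if some state is decisive of order 2},\\
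\Theta(T)&\text{if none is of order 2 but some state is of order 1},\\
\mathbb E[\kappa_K]\log T+O(1)&\text{if no state is decisive}.
\end{cases}
$$

Appendix A.5 gives the proof. Even when decisive states exist, revisiting them cannot make the relative gain grow without limit. Let $\pi_{\min}(s)$ be the smallest positive action probability at $s$.

**Theorem 5.** *If $V_{\rm DR}\to\infty$ as $T\to\infty$, then*

$$
\limsup_{T\to\infty}\frac{V_{\rm DR}}{V_{\rm DOpt}}\le\prod_{s\ \mathrm{transient}}\frac{e}{\pi_{\min}(s)} .
$$

Appendix A.6 gives the proof. The bound does not involve the values of the transition probabilities or the rewards.

## 7 Examples

**A two-state MDP.** The states are $0$ and $1$, and the reward equals the state. The action *toss* draws the next state uniformly, and the action *rest* moves to $0$. The target policy is uniform, and it mixes in one step.

Here $h(s)=s$, $\eta=1/4$ and $g=1/8$. Moreover $\alpha=\pm1/4$ and $U=\pm1/8$, with the plus sign for *toss*. Theorem 3 gives the following variances.

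| Method | Optimized component | Variance, up to $O(1)$ |
|---|---|---|
| MC | none | $3T/16$ |
| DR | baseline | $T/8$ |
| ODI | behavior policy | $T/8$ |
| DOpt | both | $T/8-\frac1{32}\log T$ |

Either optimization saves a third of the episodes asymptotically, and the second saves a vanishing fraction. If $1/4$ is subtracted from the rewards, the variance of ODI returns to $3T/16+O(\log T)$. The sign condition on rewards in Theorem 2 therefore cannot be dropped.

Slowing this example down shows that Theorem 2 is tight.

**Proposition 1.** *For all $\tau\ge2$ and $T=N\tau$, there is a two-state, two-action MDP satisfying the hypotheses of Theorem 2 with $V_{\rm DR}=(\tau-1)^2N/8$. In it, both $V_{\rm DR}-V_{\rm DOpt}$ and $V_{\rm ODI}-V_{\rm DOpt}$ equal*

$$(\tau-1)^2\Big(\tfrac1{32}\log N+O(1)\Big),$$

*where the $O(1)$ term is bounded by an absolute constant.*

Appendix A.7 gives the proof.

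**Irreversible decisions.** Put a chain of zero-reward states in front of the two-state MDP. At each of them, one least likely action advances and the other actions lead to a zero-reward sink. By (2) and (3), each such state multiplies $Y$ by $\pi_{\min}(s)$ and multiplies $W$ by $\pi_{\min}(s)^2$. The advantage is then $\Theta(T)$, and the variance ratio tends to $\prod_s1/\pi_{\min}(s)$. So Theorem 5 is tight up to the factor $e$ per state.

If the chain ends instead in a fair lottery between absorbing states with rewards $0$ and $1$, the advantage is $\Theta(T^2)$. A deterministic target policy gives advantage zero. All four growth rates therefore occur.

## 8 Conclusion

On mixing problems with nonnegative rewards, optimizing either the baseline or the behavior policy captures all but a logarithmic part of the doubly optimal variance reduction (Theorems 2 and 3). In finite stationary problems, a polynomial advantage over DR comes only from irreversible decisions (Theorems 4 and 5).

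These results have limits. They compare exact ingredients, and they concern estimators with cumulative importance ratios rather than marginalized ones. The constant $C$ in Theorem 2 is large, and Theorem 4 covers DR but not ODI. They do not contradict the experiments of Liu, Chen and Zhang (2025), which use learned functions at moderate horizons and enlarge the Gridworld together with the horizon.

## References

- Andradóttir, S., Heyman, D. P., and Ott, T. J. (1995). On the choice of alternative measures in importance sampling with Markov chains. *Operations Research* 43(3).
- Awad, H., Glynn, P. W., and Rubinstein, R. Y. (2013). Zero-variance importance sampling estimators for Markov process expectations. *Mathematics of Operations Research* 38(2).
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
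- Chen, C., Liu, S. D., Luo, L., Chandra, R., Jiang, N., and Zhang, S. (2026). Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.
- Glynn, P. W. (1994). Importance sampling for Markov chains: asymptotics for the variance. *Stochastic Models* 10.
- Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. (2017). Data-efficient policy evaluation through behavior policy search. *ICML*.
- Henderson, S. G., and Glynn, P. W. (2002). Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research* 27(2).
- Jiang, N., and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kallus, N., and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.
- Liu, S. D., Chen, C., and Zhang, S. (2025). Doubly optimal policy evaluation for reinforcement learning. *ICLR*. arXiv:2410.02226.
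- Liu, S. D., and Zhang, S. (2024). Efficient policy evaluation with offline data informed behavior policy design. *ICML*. Extended version with C. Chen and W. Ma, arXiv:2301.13734.
- Liu, Y., Bacon, P.-L., and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML*.
- Mukherjee, S., Hanna, J. P., and Nowak, R. (2022). ReVar: strengthening policy evaluation via reduced variance sampling. *UAI*.

## A Proofs

### A.1 Proof of Lemma 1

It suffices to take $t=0$ and $Y_0>0$, since $Y_0=0$ forces $W_0=0$. For a covering policy and $b=q$, unrolling (2) gives

$$V_0=\mathbb E\sum_t\rho_{0:t}\nu_t,\qquad Y_0=\mathbb E\sum_t\nu_t .$$

Jensen's inequality with weights $\nu_t/Y_0$ gives

$$
V_0\ge Y_0\exp\Big(\frac1{Y_0}\mathbb E\sum_t\nu_t\log\rho_{0:t}\Big)=Y_0\exp\Big(\frac1{Y_0}\mathbb E\sum_jy_j\log\rho_j\Big).
$$

The equality exchanges the sums and conditions on the history through $A_j$. At each state with $Y_j>0$,

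$$
\overline{y_j\log\rho_j}+\operatorname{Ent}(y_j)=Y_j\,\mathrm{KL}\big(\pi_jy_j/Y_j\,\big\|\,\mu_j\big)\ge0,
$$

and both terms vanish if $Y_j=0$. Hence $V_0\ge Y_0e^{-\mathcal E_0/Y_0}\ge Y_0-\mathcal E_0$. Take the infimum over $\mu$. ∎

### A.2 Proof of Lemma 2

Nonnegativity is Jensen's inequality. Since $p_jF_{j+1}=Q_j-f_j$, the left side telescopes to

$$
\Phi(0)-\Phi(F_t(s))+\mathbb E\sum_{j\ge t}\big[\Phi(Q_j)-\Phi(Q_j-f_j)\big].
$$

Let $m_j=\mathbb EF_j(S_j)$. Then $m_t=F_t(s)$, $m_T=0$ and $\mathbb Ef_j=m_j-m_{j+1}\ge0$. Also $Q_j\le f_j+\max F_{j+1}\le m_{j+1}+B$. By convexity, the last expectation is at most

$$
\sum_{j\ge t}(m_j-m_{j+1})\,\Phi'(m_{j+1}+B)\le\int_0^{F_t(s)}\Phi'(x+B)\,dx .
$$

This proves the main inequality. For (4), take $\Phi(x)=x\log x$ and use

$$
\int_0^F\log(1+B/x)\,dx=F\log(1+B/F)+B\log(1+F/B)\le B+B\log(1+F/B).\qquad∎
$$

### A.3 Proof of Theorem 2

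The lower bounds follow from $W\le Y$ and $W\le W^b$.

**Step 1: spans and the bound for DR.** A $\tau$-step conditional expectation shrinks spans by a factor of at least two. Thus $\operatorname{sp}(v_t)\le\tau+\frac12\operatorname{sp}(v_{t+\tau})$, while $\operatorname{sp}(v_t)\le\tau$ if fewer than $\tau$ steps remain. Hence $\operatorname{sp}(v_t)\le2\tau$ and $\nu_t\le\tau^2$.

Let $t'=\min(t+\tau,T)$. The variable $\sum_{j=t}^{t'-1}r_j+v_{t'}(S_{t'})$ lies in an interval of length $3\tau$. Its orthogonal martingale increments include the terms $v_{j+1}(S_{j+1})-p_jv_{j+1}$. Therefore

$$\mathbb E\Big[\sum_{j=t}^{t'-1}\nu_j\,\Big|\,S_t\Big]\le\frac{9\tau^2}4 .$$

The same contraction argument now gives $\operatorname{sp}(Y_t)\le9\tau^2/2$.

So Lemma 2 applies to $f=r$ with $B=3\tau$, and to $f=\nu$ with $B=6\tau^2$. For $f=r$ and $\Phi(x)=x^2$, its second expectation equals $Y_t$. Hence

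$$
Y_t\le6\tau v_t\le6\tau T.\tag{5}
$$

By (4), from every starting time and state,

$$
\mathbb E\sum_j\operatorname{Ent}(q_j)\le3\tau L,\qquad \mathbb E\sum_j\operatorname{Ent}(y_j)\le6\tau^2L.\tag{6}
$$

Lemma 1 now proves the bound for DR.

**Step 2: an explicit behavior policy.** Put $\beta=150\tau$ and

$$
z_t=\frac{q_t-v_t}{v_t+\beta},\qquad\mu_t=\pi_t(1+z_t),\qquad\rho_t=\frac1{1+z_t}.
$$

Then $\bar z_t=0$ and $|z_t|\le1/50$. Let $V$ be the variance of this policy with $b=0$, so that $V_{\rm ODI}\le V_0$.

Since $\rho_t(q_t+\beta)=v_t+\beta$, expanding $q_t^2=((q_t+\beta)-\beta)^2$ gives $\overline{\rho_tq_t^2}=v_t^2-\beta^2+\beta^2\bar\rho_t$. Recursion (2) becomes

$$
V_t+\beta^2=\overline{\rho_t\big(\nu_t+p_t(V_{t+1}+\beta^2)\big)} .
$$

Unrolling gives $V_0+\beta^2=\mathbb E[\sum_t\rho_{0:t}\nu_t+\beta^2\rho_{0:T-1}]$. Substituting $\rho_{0:t}-1=\sum_{j\le t}\rho_{0:j-1}(\rho_j-1)$ yields

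$$
V_0-Y_0=\mathbb E\sum_j\rho_{0:j-1}\,\overline{(\rho_j-1)(y_j+\beta^2)}.\tag{7}
$$

Drop the index $j$. We have $\rho-1=-z\rho$, $\overline{\rho-1}=\overline{\rho z^2}$ and $\rho\le2$. By the arithmetic–geometric mean inequality,

$$
\overline{(\rho-1)(y+\beta^2)}=(Y+\beta^2)\,\overline{\rho z^2}-\overline{\rho z(y-Y)}\le3(Y+\beta^2)\,\overline{z^2}+\frac{\mathbb V(y)}{Y+\beta^2}.
$$

By (5), $Y+\beta^2\le\beta(v+\beta)$. Also $0\le q\le v+\beta$ and $0\le y\le Y+\beta^2$. So (1) bounds the right side by

$$
\ell_j:=6\beta\operatorname{Ent}(q_j)+2\operatorname{Ent}(y_j)\ge0 .
$$

By (6), $\mathbb E[\sum_{j\ge i}\ell_j\mid S_i]\le2712\,\tau^2L$ for every $i$.

Let $M_j=\max_{i\le j}\rho_{0:i-1}$ and $M_{-1}=0$. The variable $M_i$ is determined before $A_i$ is drawn, so (7) gives

$$
V_0-Y_0\le\mathbb E\sum_jM_j\ell_j=\mathbb E\sum_i(M_i-M_{i-1})\sum_{j\ge i}\ell_j\le2712\,\tau^2L\;\mathbb EM_{T-1}.\tag{8}
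$$

**Step 3: the ratios are bounded in mean.** For $|z|\le1/50$, Taylor's theorem gives

$$
-\log(1+z)\ge-z+0.48z^2,\qquad(1+z)^{-4}\le1-4z+12z^2 .
$$

Apply Lemma 2 to $f=r$ with $\Phi(x)=-\log(x+\beta)$. Its right side is at most $\log(1+3\tau/\beta)\le1/50$. Therefore $\mathbb E[\sum_{j\ge i}z_j^2\mid S_i]\le1/24$.

Put $\chi_j=\overline{\rho_j^4}(S_j)\ge1$. Then $\mathbb E[\sum_{j\ge i}(\chi_j-1)\mid S_i]\le1/2$. Expand $\prod_j(1+(\chi_j-1))$ and sum out the last index repeatedly. The terms of degree $m$ have total expectation at most $2^{-m}$, so $\mathbb E\prod_j\chi_j\le2$.

Since $\mathbb E\prod_j(\rho_j^4/\chi_j)=1$, Cauchy–Schwarz gives $\mathbb E\rho_{0:T-1}^2\le\sqrt2$. Under $\pi$, the process $\rho_{0:j}$ is a submartingale because $\bar\rho_j\ge1$. Doob's inequality gives $\mathbb EM_{T-1}\le2\cdot2^{1/4}<3$.

Combining this with (8) and Step 1 proves the bound for ODI, with $C=10^4$. ∎

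### A.4 Proof of Theorem 3

**Preliminaries.** Let $|F|_\circ$ be the largest oscillation of $F$ within a cyclic class of $P$. We use three standard facts about finite irreducible chains.

- For some $\lambda\in(0,1)$, $|P^nF|_\circ=O(\lambda^n\|F\|_\infty)$.
- All successors of a state lie in one cyclic class. Hence $pF-PF=O(|F|_\circ)$.
- For fixed $F$, the Poisson equation and summation by parts give
$$
\sum_{j=1}^nP^{n-j}F=n\,d(F)+O(1),\qquad\sum_{j=1}^n\frac{P^{n-j}F}{j}=d(F)\log n+O(1).\tag{9}
$$

We have $v_n=n\eta+h-P^nh$. Thus $\nu_n=\nu+O(\lambda^n)$ and $q_n-v_n=\alpha+O(\lambda^n)$. Next,

$$
Y_n=gn+w-P^nw+\sum_{j=1}^nP^{n-j}(\bar\nu_j-\bar\nu).
$$

It follows that $|Y_n-w|_\circ=O(n\lambda^n)$, and

$$
Y_n=gn+O(1),\qquad y_n-Y_n=U+O(n\lambda^n).\tag{10}
$$

These statements also hold when $g=0$.

Let $Z_n$ be the on-policy variance with a baseline of profile $(c,\psi)$. By (2), $Z_n=PZ_{n-1}+\bar\nu_n+\mathbb V(\varepsilon_n)$. Hence

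$$
W^b_n\le Z_n=(g+\|\psi\|^2)n+O(\log n),\qquad|Z_n|_\circ=O(1).\tag{11}
$$

Put $\Delta_n=Y_n-W_n^b$ and $x_n=\nu_n+pW^b_{n-1}=y_n-p\Delta_{n-1}\ge0$. Recursion (3) is equivalent to

$$
\Delta_n=P\Delta_{n-1}+\Gamma_n,\qquad\Gamma_n=\mathbb V\big(\sqrt{\varepsilon_n^2+x_n}\big)-\mathbb V(\varepsilon_n).\tag{12}
$$

With $\omega_n=|\Delta_n|_\circ$, we obtain

$$
\omega_n=O\Big(\sum_{j\le n}\lambda^{n-j}\|\Gamma_j\|_\infty\Big),\qquad x_n-\bar x_n=U+O(n\lambda^n+\omega_{n-1}).\tag{13}
$$

**Part (i).** Here $\varepsilon=0$. By (10), Theorem 1 applies with $D$ independent of the horizon. So $\Delta_n=O(\log n)$ and $x_n=gn+O(\log n)$.

By (1), $\Gamma_n=O(n^{-1}\log^2n)$. Then (13) gives $\omega_n=O(n^{-1}\log^2n)$ and $x_n-\bar x_n=U+O(n^{-1}\log^2n)$. Therefore

$$
\sqrt{x_n}-\sqrt{\bar x_n}=\frac{x_n-\bar x_n}{\sqrt{x_n}+\sqrt{\bar x_n}}=\frac U{2\sqrt{gn}}+O(n^{-3/2}\log^2n).
$$

Thus $\Gamma_n=\overline{U^2}/(4gn)+O(n^{-2}\log^2n)$. The error is summable, so (9) and (12) prove (i).

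**Part (ii).** Recursion (3) is unchanged when $\varepsilon$ changes sign, so assume $c>0$. By (11), $x_n=O(n)$ and $\omega_n=O(n)$.

Define $\phi(\varepsilon,x)=\sqrt{\varepsilon^2+x}-\varepsilon$ and $\zeta_n=\phi(\varepsilon_n,x_n)$. With covariance taken over the action,

$$
\Gamma_n=2\operatorname{Cov}(\varepsilon_n,\zeta_n)+\mathbb V(\zeta_n).
$$

On the convex region where $\varepsilon=cn+O(1)$ and $0\le x=O(n)$,

$$
\partial_x\phi=\frac1{2cn}+O(n^{-2}),\qquad\partial_\varepsilon\phi=-\frac{x}{2c^2n^2}+O(n^{-2}).\tag{14}
$$

Both derivatives are $O(1/n)$. By (13), the oscillation of $\zeta_n$ over actions is $O((1+\omega_{n-1})/n)$, which is in particular $O(1)$. Hence $\Gamma_n=O((1+\omega_{n-1})/n)$.

Since $\sum_{j\le n}\lambda^{n-j}/j=O(1/n)$, (13) gives a constant $C'$ such that

$$
\omega_n\le\frac{C'}n\Big(1+\max_{j<n}\omega_j\Big).
$$

This forces $\omega_n$ to be bounded, and then to be $O(1/n)$. Consequently $\Gamma_n=O(1/n)$, $\Delta_n=O(\log n)$ and $x_n=gn+O(\log n)$. Applying (14) again,

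$$
\zeta_n-\bar\zeta_n=\frac1n\Big(\frac U{2c}-\frac{g\psi}{2c^2}\Big)+O(n^{-2}\log n).
$$

Therefore

$$
\Gamma_n=\frac1n\Big(\frac{\overline{\psi U}}{c}-\frac{g\,\overline{\psi^2}}{c^2}\Big)+O(n^{-2}\log n).
$$

By (9) and (12),

$$Y_n-W_n^b=\Big(\frac{\langle\psi,U\rangle}{c}-\frac{g\|\psi\|^2}{c^2}\Big)\log n+O(1).$$

Subtracting this from (i) and completing the square proves (ii).

**Part (iii).** Let $m_n=\max_s(Z_n-W_n^b)(s)\ge0$. By (i), (11) and $W^b\ge W$,

$$
W^b_{n-1}\ge Z_{n-1}-m_{n-1}\ge\min_sW^b_{n-1}(s)-\operatorname{sp}(Z_{n-1})\ge gn-O(\log n).
$$

Recursion (3) is monotone in the next-step variance. Hence, for large $n$,

$$
W_n^b\ge Z_n-m_{n-1}-\mathbb V\Big(\sqrt{\varepsilon_n^2+\nu_n+pZ_{n-1}-m_{n-1}}\Big).
$$

The quantity under the root is at least $gn/2$. Its oscillation over actions is $O(1)$, because $\varepsilon_n$, $\nu_n$ and $|Z_{n-1}|_\circ$ are bounded. By (1), $m_n\le m_{n-1}+O(1/n)$. Thus $m_n=O(\log n)$, and (11) completes the proof. ∎

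### A.5 Proof of Theorem 4

**Expansions.** Write $Y^{(k)}=\bar y^{(k)}$ and $\Delta_n=Y_n-W_n$. Let $\sigma$ be the entrance time into a recurrent class. It has geometric tails, so the within-class expansion of $v_n$ gives $v_n=n\eta(\cdot)+O(1)$ at every state. Hence $\sqrt{\nu_n}=n\sqrt\xi+O(1)$.

Split the sum defining $y_n$ at time $\sigma$, and apply (10) within each class. This gives

$$
y_n=n^2y^{(2)}+O(n),\qquad\text{and}\qquad y_n=ny^{(1)}+O(1)\ \text{ at states with }Y^{(2)}=0.\tag{15}
$$

For the second statement, note that $\xi$ vanishes on every pair reachable from such a state. So $\nu_n=O(1)$ on those pairs.

Within each recurrent class, (10) and (4) give $\mathcal E_n=O(\log n)$. Therefore

$$
\mathcal E_n(s)=\mathbb E\Big[\sum_{t<\sigma\wedge n}\operatorname{Ent}(y_{n-t})(S_t)\,\Big|\,S_0=s\Big]+O(\log n).\tag{16}
$$

**Lower bounds.** From (12), $\Delta_n\ge P\Delta_{n-1}$. From (3) and $W\le Y$, we get $\Delta_n\ge\mathbb V(\sqrt{y_n})$. If $s$ is decisive of order $k$, then (15) gives

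$$n^{-k}\,\mathbb V(\sqrt{y_n})(s)\to\mathbb V\big(\sqrt{y^{(k)}}\big)(s)>0 .$$

Since $s$ is reachable, $\Delta_n(s_0)=\Omega(n^k)$.

**Polynomial upper bounds.** We always have $\Delta_n\le Y_n=O(n^2)$, which settles the first case.

Suppose no state is decisive of order 2. Where $Y^{(2)}>0$, we have $y_n=n^2Y^{(2)}+O(n)$, so $\operatorname{Ent}(y_n)=O(1)$ by (1). Elsewhere $y_n=O(n)$, so $\operatorname{Ent}(y_n)=O(n)$ by homogeneity. Lemma 1 and (16) give $\Delta_n=O(n)$, which settles the second case.

**No decisive state.** Every state is now of one of three types:

- $y_n=n^2Y^{(2)}+O(n)$ with $Y^{(2)}>0$;
- $y_n=nY^{(1)}+O(1)$ with $Y^{(1)}>0$;
- $y_n=O(1)$.

In each type $\operatorname{Ent}(y_n)=O(1)$. Lemma 1 and (16) give $\Delta_n=O(\log n)$ at all states. Thus $x_n=y_n+O(\log n)$, and also $0\le x_n\le y_n$. Using (1) for the first two types, we get $\Gamma_n=\mathbb V(\sqrt{x_n})=O(1)$ everywhere.

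Unrolling (12) up to time $\sigma$ gives

$$
\Delta_n(s_0)=\mathbb E\big[\Delta_{n-\sigma}(S_\sigma);\,\sigma<n\big]+O(1).
$$

On a class $K$ we have $\Delta_n=\kappa_K\log n+O(1)$. This is Theorem 3(i) if $g_K>0$, and it follows from $Y_n=O(1)$ if $g_K=0$. The geometric tail of $\sigma$ now gives $\Delta_n(s_0)=\mathbb E[\kappa_K]\log n+O(1)$. ∎

### A.6 Proof of Theorem 5

Take $k=2$ if $Y^{(2)}(s_0)>0$, and $k=1$ otherwise. In the latter case $Y^{(2)}$ vanishes at all reachable states. Since $Y_n(s_0)\to\infty$, (15) gives $n^{-k}Y_n(s_0)\to Y^{(k)}(s_0)>0$.

Let $N(s)$ be the expected number of visits to $s$. Entropy is continuous and positively homogeneous. So Lemma 1, (15), (16) and dominated convergence give

$$
\limsup_n\log\frac{Y_n(s_0)}{W_n(s_0)}\le\sum_{s\ \mathrm{transient}}\frac{N(s)\operatorname{Ent}(y^{(k)})(s)}{Y^{(k)}(s_0)} .
$$

Terms with $Y^{(k)}(s)=0$ vanish. Fix any other transient state $s$. Let $\theta$ be the probability of ever visiting $s$, and let $\delta(a)$ be the probability of never returning after taking $a$ at $s$. Then $N(s)=\theta/\bar\delta$.

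Since $y^{(k)}\ge pY^{(k)}$, the process $Y^{(k)}(S_t)$ is a nonnegative supermartingale. Optional stopping gives

$$
Y^{(k)}(s_0)\ge\theta\,Y^{(k)}(s),\qquad f(a):=\frac{y^{(k)}(s,a)}{Y^{(k)}(s)}\ge1-\delta(a).
$$

Because $\bar f=1$, we have $f\le1/\pi_{\min}(s)$ and $\overline{(f-1)_+}=\overline{(1-f)_+}\le\bar\delta$. Moreover $f\log f\le(f-1)(1+\log f)$ for $f\ge1$, and $f\log f\le0$ for $f\le1$. Hence

$$
\operatorname{Ent}(y^{(k)})(s)=Y^{(k)}(s)\,\overline{f\log f}\le Y^{(k)}(s)\,\bar\delta\,\log\frac e{\pi_{\min}(s)} .
$$

Each term of the sum is therefore at most $\log(e/\pi_{\min}(s))$. ∎

### A.7 Proof of Proposition 1

At times divisible by $\tau$, give reward zero and use the transitions of the two-state MDP. At all other times, give the reward $s$ and keep the state fixed. Let $\pi$ be uniform. Any $\tau$ consecutive transitions erase the earlier state, so $\pi$ mixes in $\tau$ steps.

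At the frozen steps, $\nu=0$ and $q$ does not depend on the action, so $Y$, $W$ and $W^{b=0}$ are unchanged. At a decision step with $j$ blocks remaining,

$$
q=(\tau-1)\Big(\mathbb E[S'\mid a]+\frac{j-1}4\Big),\qquad\nu=\frac{(\tau-1)^2}4\,\mathbf 1\{a=\textit{toss}\}.
$$

Thus $V_{\rm DR}=(\tau-1)^2N/8$. After division by $(\tau-1)^2$, the three recursions are those of the two-state MDP with horizon $N+1$, except that the baseline $b=r$ replaces $b=0$. That baseline also has profile $(\eta,\alpha)$, because $r$ is bounded and does not depend on the action.

Parts (i) and (ii) of Theorem 3 now give the coefficients

$$
\frac{(1/8)^2}{4\cdot(1/8)}=\frac1{32},\qquad\frac18\Big(1-\frac12\Big)^2=\frac1{32}.
$$

The rescaled recursions do not involve $\tau$, so their $O(1)$ terms are absolute. ∎
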